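# HOW LARGE MUST THE SELECTOR BE? TIGHT BOUNDS FOR GENERIC TEMPORAL DOMAIN GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal Domain Generalization (TDG) asks for models that remain accurate on future data. An appealing way to scale it is to treat the base model as a black box, train some snapshots, and leave all dependence on time to a small selector. We determine, up to absolute constants, the best worst-case performance of this design on long streams. Let the data be a smoothly drifting mixture of $H$ unknown components, and let the base class have VC dimension $d\ge H$. Consider a learner that trains $Q$ snapshots, possibly jointly with a $p$-bit selector. Once $Q$ exceeds a fixed polynomial in the stream length, its optimal future excess risk is that of ordinary learning under drift with $d$ replaced by

$$D=H+\frac{Hd}{H+p+\ln Q}.$$

Thus the dependence on model size can be removed, but for $H\ll d$ this takes either exponentially many snapshots or a jointly trained selector with $\Omega(d)$ bits. The lower bound allows adaptive reweighting, arbitrary regularization, weight averaging and unlimited post-processing. The matching algorithm trains at most two snapshots at a time and needs no separation or coverage assumption on the components.

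## 1 INTRODUCTION

Models are trained on the past and deployed in the future, and the data distribution moves in between. TDG methods try to anticipate this movement, often by building time into the architecture (Nasery et al., 2021; Bai et al., 2023). Such changes are costly for large models. The authors of Time-sensitive Weight Averaging (TWA) (Anonymous, n.d.) therefore ask for methods that are time-sensitive, generic across architectures, and effective at realistic scale. TWA trains ordinary snapshots, freezes them, and fits a small selector that maps a timestamp to averaging coefficients. Its analysis models the data as a smoothly varying mixture of $H$ stationary components.

This model suggests why a small selector might suffice. Only $H$ numbers change over time, so one may hope to pay for a large base model once and afterwards track just those numbers. TWA's bound does not decide whether this is possible, because it takes the snapshots as given. The real question is whether a generic method can *find* useful snapshots, and with what resources.

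We answer this question with matching bounds. The two resources are the number of snapshots and the size of the selector that takes part in training them. The selector size needed to remove the dependence on the base model is set by the base model itself, even when the drift has only two components.

The closest statistical result is that of Mansour et al. (2021). When $H$ source domains are observed separately, they adapt to a mixture of them at a cost governed by $H$ rather than $d$. In TDG the components are hidden, and we show that this changes the answer for black-box methods.

Our contributions are:

- **A lower bound for all generic learners.** No learner with $Q$ snapshots and $p$-bit selectors beats effective dimension $D$ (Theorem 1). The bound is unconditional and allows arbitrary output classifiers.
- **A matching algorithm.** One algorithm attains the bound throughout the tradeoff, with no logarithmic loss in the drift parameters, the horizon, $H$, $d$, $p$ or $Q$ (Theorem 2).
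- **An exponential separation.** For $H\ll d$, the statistically optimal rate takes $e^{\Omega(d)}$ snapshots if they are frozen before the selector is fitted. Polynomially many suffice if pairs of snapshots are trained with a $d$-bit selector.

## 2 RELATED WORK

**Temporal Domain Generalization.** Weight averaging is a strong baseline for domain generalization (Cha et al., 2021), and TWA makes it time-sensitive. Recent work develops parameter-efficient TDG (Cai et al., 2026) and bounds future risk under assumptions on parameter dynamics (Yu et al., 2026). We characterize the limits of a whole family of methods.

**Learning under Drift.** At drift speed $\eta$, the optimal agnostic excess risk is of order $(\eta d)^{1/3}$ (Barve & Long, 1997; Long, 1999). Later work treats discrepancy (Mohri & Muñoz Medina, 2012), unknown drift (Mazzetto & Upfal, 2023), and fast rates for weighted risk minimization (Brock & Nagler, 2026). These bounds do not exploit a latent mixture.

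**Sharing across Domains.** Low-rank structure and shared representations reduce the data needed per task (Jain & Orlitsky, 2020; Aliakbarpour et al., 2024). Bairaktari et al. (2023) prove computational hardness for sharing features. Deng & Qiao (2024) show that jointly fitting several classifiers to several tasks is NP-hard, which rules out efficient ERM-based and strongly proper learners. We obtain a tight tradeoff between training resources and future risk.

**Optimization Oracles.** Oracle lower bounds are known for online learning (Hazan & Koren, 2016), where tradeoffs with regret have also been studied (Attias et al., 2026). The geometric ancestor of our lower bound is the difficulty of approximating the radius of a convex body through an oracle (Brieden et al., 2001).

Our proofs borrow a blocking argument from Montgomery-Smith (1990) and an $\ell_1$ embedding bound from Plan & Vershynin (2014). They also use optimal design (Kiefer & Wolfowitz, 1960; Lattimore et al., 2020) and the log-determinant potential (Abbasi-Yadkori et al., 2011).

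## 3 GENERIC LEARNERS FOR TEMPORAL DOMAIN GENERALIZATION

Let $\mathcal C=\{h_\theta:\theta\in\Theta\}$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension at most $d$, with the usual measurability conventions. Let $2\le H\le d$. Following TWA, the distribution at time $t$ is

$$\mathcal D_t=\sum_{i=1}^H q_i(t)P_i .$$

The distributions $P_i$ on $\mathcal X\times\{\pm1\}$ and the continuously differentiable path $q:\mathbb R\to\Delta_H$ are unknown. We call the drift *admissible* if

$$\|q'(t)\|_1\le\eta,\qquad \|q'(t)-q'(t')\|_1\le\rho|t-t'|, \tag{1}$$

where $\eta,\rho\in(0,\infty]$. TWA expresses the second condition through a finite difference with a fixed lag. We use the usual bound on acceleration.

Examples $(x_t,y_t)\sim\mathcal D_t$ are drawn independently for $t=1,\dots,m$. Given an integer horizon $\tau\ge1$, the learner must choose $\hat h_t$ having seen only the examples up to time $t-\tau$. We average its future excess risk over the stream:

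$$\mathcal E=\frac1m\sum_{t=1}^m\mathbb E\Big[\mathrm{err}_t(\hat h_t)-\inf_{h\in\mathcal C}\mathrm{err}_t(h)\Big],\qquad \mathrm{err}_t(h)=\Pr_{\mathcal D_t}[h(x)\ne y].$$

### 3.1 Training Snapshots with a Selector

A generic learner knows $\mathcal X$, $\Theta$ and the numerical parameters. It reaches the architecture $\theta\mapsto h_\theta$ only through a trainer. A **call** to the trainer specifies:

- any finite list of labeled points $(x_i,y_i)$, with weights $w_i\ge0$;
- a number $K$ of snapshots, with penalties $\Omega_1,\dots,\Omega_K:\Theta\to\mathbb R\cup\{\infty\}$, none identically infinite;
- a family $\Phi$ of selectors, each assigning coefficients $\phi(i)\in\Delta_K$ to every listed point.

The trainer minimizes

$$-\sum_i w_i\,y_i\sum_{j=1}^K\phi(i)_j\,h_{\theta_j}(x_i)+\sum_{j=1}^K\Omega_j(\theta_j) \tag{2}$$

jointly over $\phi\in\Phi$ and $\theta_1,\dots,\theta_K$, breaking ties by a fixed rule. It returns the minimizer and the functions $h_{\theta_j}$. The minimum exists when $\Theta$ is finite or the penalties vanish, which are the cases we need.

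Eq. (2) is TWA's output-averaging objective with the linear loss and with the snapshots unfrozen. Up to an affine change, its first term is the expected 0-1 loss of a snapshot drawn according to $\phi$. A *plain* call has $K=1$ and is weighted, regularized ERM. Negative weights are available by flipping labels.

**Definition.** A *$(p,Q)$-learner* makes adaptively chosen calls with $|\Phi|\le2^p$ and, on every input, requests at most $Q$ snapshots in total. Its other computation and its outputs are unrestricted.

Any selector fitted after freezing the snapshots is free, so two-stage methods have $p=0$. A weight average $\bar\theta$ can be evaluated at the cost of one snapshot, using a penalty that is infinite away from $\bar\theta$. Fine-tuning near a checkpoint is modeled by a penalty as well.

### 3.2 Forecasting Risks from Snapshots

Our algorithm uses snapshots to measure the drift. At each time it takes three steps.

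1. It represents each model by its losses on a memory of randomly reweighted past data.
2. It trains pairs of snapshots, together with a selector, to differ as much as possible in this representation.
3. It extrapolates the risks of these snapshots from recent data. A regression then converts these few forecasts into a forecast for every model, which a plain call minimizes.

Sec. C.1 gives the full procedure.

### 3.3 Theoretical Analysis

Define

$$D=H+\frac{Hd}{H+p+\ln Q},\qquad \Psi=\min\Big\{1,\ \ \eta\tau+(\eta D)^{1/3},\ \ \rho\tau^2+(\rho D^2)^{1/5}\Big\}.$$

Note that $H\le D\le2d$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1 (Lower bound).** *For all integers $2\le H\le d$, $p\ge0$ and $m,Q,\tau\ge1$, and all $\eta,\rho\in(0,\infty]$, there are finite sets $\mathcal X,\Theta$ with the following property. For every $(p,Q)$-learner there are a class of VC dimension at most $d$, a trainer for it, and an admissible drift such that*

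$$\mathcal E\ge\Psi/32000 .$$

**Theorem 2 (Upper bound).** *Suppose that $Q\ge m^4$ and $m/\ln(em)\ge Hd(\tau+d)/\Psi^3$. There is a $(p,Q)$-learner such that, for every class of VC dimension at most $d$, every trainer for it, and every admissible drift,*

$$\mathcal E\le C\,\Psi .$$

*It uses no penalties, trains at most two snapshots per call, and outputs members of $\mathcal C$.*

## 4 CONSEQUENCES

Under the conditions of Theorem 2, the minimax future excess risk of $(p,Q)$-learners is $\Theta(\Psi)$. Tab. 1 shows its three regimes.

Table 1: Optimal rates up to constants, for $\tau=1$, $\eta=\infty$ and $\rho\le d^{-2}$.

| Resources | Effective dimension | Future excess risk |
|---|---|---|
| $p+\ln Q\le H$ | $d$ | $\rho^{1/5}d^{2/5}$ |
| $H\le p+\ln Q\le d$ | $Hd/(p+\ln Q)$ | $\rho^{1/5}\big(Hd/(p+\ln Q)\big)^{2/5}$ |
| $p+\ln Q\ge d$ | $H$ | $\rho^{1/5}H^{2/5}$ |

The first rate is attained by weighted ERM on a recent window, which ignores the mixture structure. The last cannot be improved even with full knowledge of the class and unlimited computation (Lemma 2).

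**How Large?** In the setting of Tab. 1, suppose $H+\ln Q=o(d)$. A selector with $\Theta(d)$ bits is then necessary and sufficient for the last rate. A selector of fixed size improves the risk by at most a constant factor as the base model grows.

**How Many?** With frozen snapshots and $H=o(d)$, the last rate needs $Q=e^{\Omega(d)}$. With joint training and $p=d$, it needs only $Q=m^4$. The stream length $m$ can be polynomial in $d$ and $1/\rho$, so the separation is exponential.

**How Long?** Theorem 1 holds for every $m$. With $p$ and $Q$ fixed, no amount of additional history compensates for a small selector.

## 5 CONCLUSION

Under drifting mixtures, the worst-case power of a generic TDG method is determined by the single quantity $p+\ln Q$. Tracking can be as cheap statistically as the dimension of the drift suggests. Reaching that rate with polynomially many snapshots requires the selector to take part in training and to grow with the base model.

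**Limitations.** The lower bound uses an unstructured class and idealizes training as exact minimization. It does not contradict TWA's empirical gains. It also does not cover methods that inspect the architecture or couple snapshots during training more tightly than Eq. (2). The upper bound assumes an exact mixture, known numerical parameters and a polynomially long stream. It controls the average over deployment times, not each individual time.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

Anonymous. Time-sensitive weight averaging for practical temporal domain generalization. Manuscript, n.d.

I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

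G. Bai, C. Ling, and L. Zhao. Temporal domain generalization with drift-aware dynamic neural networks. *ICLR*, 2023.

K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. *COLT*, 2023.

R. Barve and P. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

T. Brock and T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.

Z. Cai, X. Song, Y. Yao, X. Song, R. Shibasaki, and L. Zhao. Parameter-efficient temporal domain generalization. arXiv:2602.11965, 2026.

J. Cha, S. Chun, K. Lee, H.-C. Cho, S. Park, Y. Lee, and S. Park. SWAD: Domain generalization by seeking flat minima. *NeurIPS*, 2021.

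Y. Deng and M. Qiao. Collaborative learning with different labeling functions. arXiv:2402.10445, 2024.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

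A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

A. Nasery, S. Thakur, V. Piratla, A. De, and S. Sarawagi. Training for the future: A simple gradient interpolation loss to generalize along time. *NeurIPS*, 2021.

Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 2014.

E. Yu, X. Yang, W. Duan, G. Zhang, and J. Lu. FreKoo++: Learning continuous spectral dynamics for temporal domain generalization. arXiv:2608.22224, 2026.

## A APPENDIX

Sec. B proves Theorem 1 and Sec. C proves Theorem 2. Notation introduced in either section is local to it. Unmarked norms are Euclidean for vectors and operator norms for matrices. Both proofs use the window length

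$$W=\max\{\tau,\lceil D/\Psi^2\rceil\}.$$

Since $D/\Psi^2\ge1$, either $W=\tau$ or $W\le2D/\Psi^2$.

## B LOWER BOUND

The hard drift consists of smooth pulses with independent random signs. We hide the optimal classifiers among random ones. To find an optimal classifier, a call must align its weights with the signs of many pulses, and the data reveal nothing about those signs.

### B.1 Definitions

Put

$$L=H+p+\ln Q,\qquad J=\lfloor H/2\rfloor\ge H/3,\qquad \epsilon=\Psi/1000 .$$

Then

$$W=\tau\quad\text{or}\quad W\epsilon^2\le2\cdot10^{-6}D. \tag{3}$$

Define the amplitude and the block index by

$$\beta(t)=\epsilon\cos^2\frac{\pi(t-1)}W,\qquad B(t)=\Big\lfloor\frac{t-1}W+\frac12\Big\rfloor .$$

Each block contains at most $W$ sample times. Draw independent uniform vectors $s_B\in\{\pm1\}^J$, one per block.

Given a finite set $\mathcal X$ and a map $g:\mathcal X\to\{\pm e_1,\dots,\pm e_J\}$, define $h^v(x)=\langle v,g(x)\rangle$ for $v\in\{\pm1\}^J$. Under $\mathcal D_t$, the input $x$ is uniform and

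$$\mathbb E[y\mid x]=\beta(t)\,h^{s_{B(t)}}(x).$$

We identify classifiers with points of $\{\pm1\}^{\mathcal X}$ and write $\mu$ for the uniform measure on this cube. A *halfspace* is a set $\{z\in\mathbb R^{\mathcal X}:\langle w,z\rangle\ge T\}$ or its strict version. We allow the empty set and the whole space.

### B.2 Lemmas

We first reduce the theorem to showing that the learner cannot predict $h^{s_{B(t)}}$.

**Lemma 1.** *The drift is admissible. Suppose that $\mathcal C$ contains every $h^v$, and that for each $t$ the classifier $\hat h_t$ differs from $h^{s_{B(t)}}$ on at least a quarter of $\mathcal X$ in expectation. Then the expectation of $\mathcal E$ over the construction is at least $\epsilon/32$.*

*Proof.* Let $\mathcal X_j=\{x:g(x)=\pm e_j\}$. Component $(j,\pm)$ draws $x$ uniformly from $\mathcal X_j$ and sets $y=\pm\langle e_j,g(x)\rangle$. It is arbitrary if $\mathcal X_j$ is empty. Give it weight

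$$\frac{|\mathcal X_j|}{|\mathcal X|}\cdot\frac{1\pm\beta(t)s_{B(t),j}}2 .$$

This represents $\mathcal D_t$ with $2J\le H$ components. Both $\beta$ and $\beta'$ vanish at block boundaries. Hence the weights are continuously differentiable, with speed at most $\pi\epsilon/W$ and acceleration at most $2\pi^2\epsilon/W^2$ in $\ell_1$.

By the definition of $\Psi$, either $\eta\tau\ge\Psi/2$ or $\eta D\ge\Psi^3/8$. In both cases $\eta W\ge\Psi/8\ge\pi\epsilon$. Likewise, either $\rho\tau^2\ge\Psi/2$ or $\rho D^2\ge\Psi^5/32$, so $\rho W^2\ge\Psi/32\ge2\pi^2\epsilon$. This proves (1).

The Bayes classifier at time $t$ is $h^{s_{B(t)}}$, and the excess risk is $\beta(t)$ times the fraction of disagreements with it. At least a quarter of the times $1,\dots,m$ satisfy $(t-1)\bmod W\le W/4$, and at these times $\beta(t)\ge\epsilon/2$. The average of $\beta$ is therefore at least $\epsilon/8$. □

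When the horizon or the number of components dominates, nothing needs to be hidden.

**Lemma 2.** *Suppose $W=\tau$ or $D\le1001H$. Take $\mathcal X=[J]$, $g(j)=e_j$ and $\mathcal C=\{h^v\}_v$. Then the hypothesis of Lemma 1 holds for every learner, even one that knows $\mathcal C$.*

*Proof.* Fix $t$ and $j$, and condition on all signs other than $s_{B(t),j}$. That sign affects only the examples in block $B(t)$. If $W=\tau$, none of them is available when $\hat h_t$ is chosen. Otherwise, by (3), the KL divergence between the two laws of the data is at most

$$\frac WJ\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3W\epsilon^2}J<0.02 .$$

By Pinsker's inequality their total variation distance is below $1/2$. Thus $\hat h_t(j)\neq s_{B(t),j}$ with probability at least $1/4$. □

The next lemma shows that a bias can make a very small halfspace likely only by correlating with one fixed direction.

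**Lemma 3.** *Let $\kappa>0$ and let $A$ be a halfspace with $\mu(A)<24^{-(4\kappa+1)}$. There is a vector $b$ with $\|b\|^2\le\kappa$ such that every vector $Z$ of independent signs satisfies*

$$\Pr[Z\in A]\le\exp\big(-\kappa/2+\langle b,\mathbb EZ\rangle\big).$$

*Proof.* Let $w$ be the normal vector of $A$. We first show that

$$b\in A\cap[-1,1]^{\mathcal X}\quad\Longrightarrow\quad\mu(A)\ge24^{-(4\|b\|^2+1)}. \tag{4}$$

Put each coordinate with $|b_x|\ge1/2$ in its own group. Split the other coordinates greedily into groups $I$ with $\|b_I\|^2\le1/2$, all but at most one of which have $\|b_I\|^2\ge1/4$. There are at most $4\|b\|^2+1$ groups in total.

Let $U\sim\mu$. In a group of the first kind, $w_xU_x\ge w_xb_x$ with probability at least $1/2$. In a group of the second kind, $\langle w_I,U_I\rangle$ is symmetric with fourth moment at most $3\|w_I\|^4$. By the Paley–Zygmund inequality, with probability at least $1/24$,

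$$\langle w_I,U_I\rangle\ge\|w_I\|/\sqrt2\ge\langle w_I,b_I\rangle.$$

The groups are independent, which gives (4).

If $A$ contains no vertex of the cube, take $b=0$. Otherwise $\operatorname{sign}(w)\in A$, where $\operatorname{sign}(0)=0$, and (4) gives $\|\operatorname{sign}(w)\|^2>\kappa$. We can therefore rescale $w$ so that the coordinatewise vector $b=\tanh(w)$ has $\|b\|^2=\kappa$. By (4), $b\notin A$, so $\langle w,z\rangle\ge\langle w,b\rangle$ on $A$. Markov's inequality gives

$$\Pr[Z\in A]\le e^{-\langle w,b\rangle}\prod_x\cosh(w_x)\,(1+b_x\mathbb EZ_x).$$

To finish, use $1+u\le e^u$ and $u\tanh u-\ln\cosh u\ge\frac12\tanh^2u$. The latter holds because both sides are even and vanish at zero, and their derivatives are $u\operatorname{sech}^2u$ and $\tanh u\operatorname{sech}^2u$. □

**The hidden class.** For the rest of this subsection, assume $W>\tau$ and $D>1001H$. Then

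$$d>1000L\ge2000,\qquad W\epsilon^2\le4\cdot10^{-6}\,Hd/L. \tag{5}$$

Take $|\mathcal X|=100m^2$ and $\Theta=[M]$ with $M=2^d$. Independently of each other and of $s$, draw:

- a uniformly random map $g$;
- independent *decoys* $\bar h_\theta\sim\mu$, for $\theta\in\Theta$;
- a uniformly random injection $\iota:\{\pm1\}^J\to\Theta$.

Set $h_{\iota(v)}=h^v$, and set $h_\theta=\bar h_\theta$ at all other indices. The class has at most $2^d$ members, so its VC dimension is at most $d$.

On plain calls, the trainer breaks ties by smallest index. For a fixed selector, Eq. (2) separates into $K$ plain calls. The trainer answers a general call by making these calls for each $\phi\in\Phi$ and keeping the first best result. A learner can simulate this itself. We may therefore assume that it makes exactly $N=2^pQ$ plain calls. Note that $2^JN\le e^L$.

The *shadow run* executes the learner with the same data and random coins, but with the trainer for the decoy class $\{\bar h_\theta\}$. Let $\theta_1,\dots,\theta_N$ be its answers. For an index $\theta$ that is never returned, let $A_{i,\theta}$ be the set of functions that would have been preferred to $\theta_i$ in call $i$, had they been stored at index $\theta$. The objective is affine in the function, so this set is a halfspace. Define

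$$u_\theta=\max_{i\le N}\mu(A_{i,\theta}),$$

and put $u_\theta=1$ for returned indices. We show that $u_\theta$ is tiny at almost every index, whatever penalties the learner uses.

**Lemma 4.** $\ \mathbb E\sum_\theta u_\theta\le N(1+d)$.

*Proof.* Fix the data and coins, which are independent of the decoys. For a sequence $\alpha\in\Theta^N$, feed the learner the answers $(\alpha_i,\bar h_{\alpha_i})$. This determines its calls, and hence numbers $u^\alpha_\theta$ for $\theta\notin\alpha$. These depend only on the decoys indexed by $\alpha$.

If $\alpha$ is the true answer sequence, every other decoy $\bar h_\theta$ avoids a set of measure $u^\alpha_\theta$. Given the decoys indexed by $\alpha$, this has probability at most $\exp(-\sum_{\theta\notin\alpha}u_\theta^\alpha)$. Summing over $\alpha$,

$$\mathbb E\exp\Big(\sum_{\theta\text{ not returned}}u_\theta\Big)\le M^N .$$

Apply Jensen's inequality and add at most $N$ for the returned indices. □

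We can now show that the learner almost never meets a planted classifier.

**Lemma 5.** *The real run and the shadow run coincide with probability at least $0.99$.*

*Proof.* We exclude three events.

First, two sample inputs $x_t$ coincide with probability at most $1/200$.

Second, $\iota$ is independent of the shadow run. By Lemma 4, Markov's inequality and (5),

$$\Pr\big[\exists v:\ u_{\iota(v)}>M^{-1/2}\big]\le2^JN(1+d)M^{-1/2}\le e^L(1+d)2^{-d/2}<10^{-3}.$$

Now condition on the data, coins, decoys and $\iota$, outside these two events. No planted index is returned in the shadow run, and each $A_{i,\iota(v)}$ is a fixed halfspace of measure at most $2^{-d/2}$. The third event is that $h^v\in A_{i,\iota(v)}$ for some $i$ and $v$.

The conditional law of $(s,g)$ has density proportional to

$$\prod_t\big(1+y_t\beta(t)\langle s_{B(t)},g(x_t)\rangle\big).$$

The $x_t$ are distinct, so averaging over $g$ gives $1$ for every $s$. Hence $s$ is still uniform. Given $s$, the values $g(x)$ are independent. The prior satisfies $\mathbb E\,g(x)g(x)^\top=I/J$, so the signs $h^v(x)$ have conditional means

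$$\mathbb E[h^v(x_t)\mid s]=y_t\beta(t)\langle v,s_{B(t)}\rangle/J ,$$

and they have mean zero at unsampled inputs.

Fix $i$ and $v$, and put $\kappa=d/50$. Since $d>2000$, we have $2^{-d/2}<24^{-(4\kappa+1)}$. Let $b$ be the vector that Lemma 3 gives for $A_{i,\iota(v)}$. It does not depend on $s$, and

$$\big\langle b,\mathbb E[h^v\mid s]\big\rangle=\sum_{B}\sum_{j=1}^J\frac{c_Bv_j}J\,s_{B,j},\qquad c_B=\sum_{t:B(t)=B}b_{x_t}y_t\beta(t).$$

By Cauchy–Schwarz within each block, the squared coefficients of this Rademacher sum add up to at most $W\epsilon^2\kappa/J$. By Hoeffding's inequality and (5), the sum exceeds $\kappa/4$ with probability at most

$$\exp\Big(-\frac{\kappa J}{32W\epsilon^2}\Big)\le e^{-50L}.$$

When it does not, Lemma 3 bounds the probability of $h^v\in A_{i,\iota(v)}$ by $e^{-\kappa/4}\le e^{-5L}$. There are at most $e^L$ pairs $(i,v)$, so the third event has probability at most $e^{-49L}+e^{-4L}<10^{-3}$.

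Outside all three events, every shadow answer is a decoy that remains in the real class. It is preferred to every other decoy and to every planted function. Induction over the calls shows that the runs coincide. □

### B.3 Proof of Theorem 1

If $W=\tau$ or $D\le1001H$, Lemma 2 verifies the hypothesis of Lemma 1 for a class of VC dimension $J\le d$.

Otherwise use the hidden class. At an unsampled input $x$, the value $h^{s_{B(t)}}(x)$ is a fair sign independent of the shadow run. The shadow output therefore differs from $h^{s_{B(t)}}$ on an expected fraction of at least $\frac12(1-m/|\mathcal X|)\ge0.495$ of the inputs. By Lemma 5, the fraction for the real output is at least $0.485$. The hypothesis of Lemma 1 holds again.

In both cases $\mathcal E$ is at least $\epsilon/32=\Psi/32000$ on average over the construction, and hence for some fixed class and drift. □

The same bound holds when $\Theta$ is any larger finite set, such as a set of finite-precision weight vectors. Map it onto the index set above by a fixed public surjection, and replace each penalty by its minimum over each fiber.

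## C UPPER BOUND

### C.1 Definitions and Algorithm

We may assume $\Psi<1$. We have $W\le4(\tau+d)/\Psi^2$ and $Hd\ge4$, so the condition on $m$ gives

$$HdW\ln(em)\le4m,\qquad W/m\le\Psi. \tag{6}$$

**Losses.** Let $\ell(h)\in\{\pm1\}^m$ have coordinates $-y_sh(x_s)$. Let $G(h)\in[-1,1]^H$ have coordinates $\mathbb E_{P_i}[-yh(x)]$. Then

$$F_t(h):=\langle q(t),G(h)\rangle=2\,\mathrm{err}_t(h)-1 .$$

For functions on $\mathcal C$, we write $\|\cdot\|_\infty$ for the supremum norm. A minimizer of any function $\hat f$ has excess risk at most $\|\hat f-F_t\|_\infty$ at time $t$.

**Forecasts.** For $t>3W$, define $a_t\in\mathbb R^m$ by

$$a_t=\frac{1+\omega}W\mathbf 1_{(t-2W,\,t-W]}-\frac\omega W\mathbf 1_{(t-3W,\,t-2W]},\qquad\omega=\frac{3W-1}{2W}.$$

Then $\|a_t\|_1\le4$ and $\|a_t\|\le\sigma:=3/\sqrt W$. The raw forecast is $Y_t(h)=\langle a_t,\ell(h)\rangle$. It uses only available examples because $W\ge\tau$. Its mean is $f_t(h)=\langle z_t,G(h)\rangle$, where $z_t=\sum_sa_{t,s}q(s)$.

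**Parameters.** Set

$$k=\min\Big\{d,\ \max\big\{p,\lfloor\tfrac18\log_2Q\rfloor\big\}\Big\}.$$

For $t\le3W$, output any trained snapshot. If $k<10^4H$, output a minimizer of $Y_t$ at every later time. Otherwise set

$$n=2Hd,\qquad\lambda=2\sigma^2d\,(1+d/k),\qquad\gamma=\frac1{2n},\qquad T=\lceil2n^2\ln(1+m)\rceil,$$

and use the following procedure.

**Memory.** We keep matrices $A_t\in\mathbb R^{n\times m}$, with $A_t=0$ for $3W<t\le5W$. To update, append the row $a_t^\top$ to $A_t$, obtaining $\hat A_t$, and then discard a random direction. That is, draw a uniform unit vector $u\in\mathbb R^{n+1}$ and set $A_{t+2W}=O\hat A_t$, where the rows of $O$ are an orthonormal basis of $u^\perp$.

The memory does not depend on the data. The features of a model at time $t$ are $r(h)=A_t\ell(h)\in\mathbb R^n$.

**Search.** Given $V\succeq\lambda I$, draw independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^n$ and put

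$$N(z)=\frac1k\sum_{i=1}^k|\langle g_i,V^{-1/2}z\rangle| .$$

Find a pair $h,h'$ that maximizes $N(r(h)-r(h'))$. Repeat this independently $\lceil\log_2(mT)\rceil$ times. The procedure $\mathrm{Search}(V)$ returns the snapshot with the largest $\|V^{-1/2}r(h)\|$ among all those found.

Each maximization is one two-snapshot call with a $k$-bit selector. For $\varsigma\in\{\pm1\}^k$, let $c_\varsigma$ be the vector $A_t^\top V^{-1/2}\sum_i\varsigma_ig_i$, scaled by a common positive factor so that all entries lie in $[-1,1]$. List each example $s$ in the support of $A_t$ twice, with weight one:

- once with its label and coefficients $\big(\frac{1+c_{\varsigma,s}}2,\frac{1-c_{\varsigma,s}}2\big)$;
- once with its label flipped and coefficients $(\frac12,\frac12)$.

Eq. (2) becomes $\frac12\langle c_\varsigma,\ell(h)-\ell(h')\rangle$. Its minimum over $\varsigma$ is a fixed negative multiple of $N(r(h)-r(h'))$.

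**Algorithm 1 (prediction for time $t>3W$).**

1. Start with the zero measure $\nu_0$ on $\mathcal C$. For $j=0,\dots,T-1$, set
$$V_j=\lambda I+\int r(h)r(h)^\top d\nu_j,\qquad h_j=\mathrm{Search}(V_j),\qquad\nu_{j+1}=(1-\gamma)\nu_j+\gamma\delta_{h_j}.$$
2. Choose $j$ minimizing $\|V_j^{-1/2}r(h_j)\|$, and set $(\nu,V)=(\nu_j,V_j)$.
3. Compute the minimizer $\hat v$ of
$$\mathcal J(v)=\lambda\|v\|^2+\int\big(\langle v,r(h)\rangle-Y_t(h)\big)^2d\nu .$$
4. Compute $\|\langle\hat v,r\rangle-Y_t\|_\infty$ with two plain calls. If it is at most $2\delta_0$, set $\hat f_t=\langle\hat v,r\rangle$. Otherwise set $\hat f_t=Y_t$. Here $\delta_0=(C_0+1)\sigma\sqrt d$, with $C_0$ from Lemma 6.
5. Output a minimizer of $\hat f_t$, using one plain call.

### C.2 Lemmas

We begin with weighted uniform convergence and the bias of the forecasts.

**Lemma 6.** *There is an absolute constant $C_0$ such that, for fixed $a\in\mathbb R^m$ and $u\ge0$,*

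$$\Pr\Big[\sup_h|\langle a,\ell(h)-\mathbb E\ell(h)\rangle|>\|a\|(C_0\sqrt d+u)\Big]\le e^{-u^2/2}.$$

*In particular, this supremum has second moment at most $Cd\|a\|^2$. For a fixed matrix $A$ with $n$ rows,*

$$\mathbb E\sup_h\|A(\ell(h)-\mathbb E\ell(h))\|^2\le C\|A\|^2(d+n).$$

*Proof.* Symmetrize and condition on the sample. Under any probability measure, the $L_2$ covering numbers of $\mathcal C$ at scale $\varepsilon\le1$ are at most $(C/\varepsilon)^{Cd}$ (Haussler, 1995). Apply this to the measure with weights $a_s^2/\|a\|^2$. Dudley's integral then bounds the expected supremum by $C_0\|a\|\sqrt d$. McDiarmid's inequality, with differences $2|a_s|$, gives the tail.

For the last claim, the norm of a vector is at most twice its largest inner product with a $1/2$-net of the unit sphere. Take a net of size at most $5^n$, apply the tail bound to each $A^\top v$, and integrate the union bound. □

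**Lemma 7.** $\ \|f_t-F_t\|_\infty\le90\Psi$.

*Proof.* The weights satisfy $\sum_sa_{t,s}=1$ and $\sum_sa_{t,s}(s-t)=0$, and they are supported within distance $3W$ of $t$. By (1) and Taylor's formula,

$$\|z_t-q(t)\|_1\le\min\{12\eta W,\,18\rho W^2\}.$$

If $\Psi=\eta\tau+(\eta D)^{1/3}$, then $\eta W\le\eta\tau+2\eta D/\Psi^2\le3\Psi$. Otherwise $\Psi=\rho\tau^2+(\rho D^2)^{1/5}$, and $\rho W^2\le\rho\tau^2+4\rho D^2/\Psi^4\le5\Psi$. □

The remaining lemmas concern the case $k\ge10^4H$. Let $Z_t$ be the product of $A_t$ with the $m\times H$ matrix whose rows are the $q(s)^\top$. Given the memory, $\mathbb E\,r(h)=Z_tG(h)$. Put

$$\Sigma_t=\sigma^2I+Z_t^\top Z_t,\qquad\Lambda_t=z_t^\top\Sigma_t^{-1}z_t .$$

The leverage $\Lambda_t$ measures how poorly the memory covers the current mixture. It is small on average along every path, which is why no coverage assumption is needed.

**Lemma 8.** *We have $\|A_t\|\le\sigma$, and $A_t$ is supported on times at most $t-3W$. Moreover,*

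$$\frac1m\sum_{t>3W}\mathbb E\min\{1,\Lambda_t\}\le\frac{18}d .$$

*Proof.* By induction, $A_t^\top A_t\preceq\sum_{t'}a_{t'}a_{t'}^\top$, where $t'$ ranges over the earlier times congruent to $t$ modulo $2W$. These vectors have disjoint supports, all within times at most $t-3W$. This gives the first two claims. It also gives $\|Z_t\|^2\le\sigma^2m$, so

$$\sigma^2I\preceq\Sigma_t\preceq\sigma^2(1+m)I.$$

Let $\hat Z$ be $Z_t$ with the row $z_t^\top$ appended, and let $\hat\Sigma=\sigma^2I+\hat Z^\top\hat Z$. Then $\det\hat\Sigma=(1+\Lambda_t)\det\Sigma_t$ and $\Sigma_{t+2W}=\hat\Sigma-\hat Z^\top uu^\top\hat Z$. Let $P$ project onto an $H$-dimensional space containing the columns of $\hat Z$. Since $\hat Z\hat\Sigma^{-1}\hat Z^\top\preceq P$,

$$\det\Sigma_{t+2W}\ge(1-\|Pu\|^2)(1+\Lambda_t)\det\Sigma_t .$$

The ratio $\|Pu\|^2/(1-\|Pu\|^2)$ is distributed as a ratio of independent chi-square variables with $H$ and $n+1-H$ degrees of freedom. Therefore

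$$\mathbb E\big[-\ln(1-\|Pu\|^2)\big]\le\mathbb E\frac{\|Pu\|^2}{1-\|Pu\|^2}=\frac H{n-H-1}\le\frac1d .$$

Telescoping along each of the $2W$ residue classes gives

$$\sum_t\mathbb E\ln(1+\Lambda_t)\le\frac md+2WH\ln(1+m)\le\frac{9m}d,$$

where the last step uses (6). Finally, $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$. □

In Lemmas 9–11, we fix $t$ and condition on the memory. Write $r(h)=Z_tG(h)+e(h)$. For a standard Gaussian $g\in\mathbb R^n$, define the data-dependent quantities

$$\Xi=\sup_h\|e(h)\|+\frac1{\sqrt k}\,\mathbb E_g\sup_h|\langle g,e(h)\rangle|,\qquad\Gamma=1+\frac{\Xi^2}{\lambda H}.$$

Apply Lemma 6 to $A_t$ and to $A_t^\top g$. Since $\mathbb E\|A_t^\top g\|^2\le\sigma^2n$,

$$\mathbb E\,\Xi^2\le C\sigma^2(d+n+nd/k)\le C\lambda H,\qquad\text{so}\qquad\mathbb E\,\Gamma\le C. \tag{7}$$

We next show that $k$ selector bits suffice to find a nearly most informative snapshot.

**Lemma 9.** *Fix the data and $V\succeq\lambda I$, and let $R=\sup_h\|V^{-1/2}r(h)\|$. With probability at least $1-1/(mT)$, the output $\tilde h$ of $\mathrm{Search}(V)$ satisfies*

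$$R\le6\|V^{-1/2}r(\tilde h)\|+120\,\Xi/\sqrt\lambda .$$

*Proof.* Lemma 2.1 of Plan & Vershynin (2014) states that, for bounded $S\subset\mathbb R^n$,

$$\mathbb E\sup_{z\in S}\Big|\frac1k\sum_{i=1}^k|\langle g_i,z\rangle|-\sqrt{2/\pi}\,\|z\|\Big|\le\frac4{\sqrt k}\,\mathbb E\sup_{z\in S}|\langle g,z\rangle| .$$

Take $S=\{V^{-1/2}r(h):h\in\mathcal C\}$, and let $\delta$ be the supremum on the left.

The vectors $V^{-1/2}Z_tG(h)$ lie in a space of dimension at most $H$ and have norm at most $R+\Xi/\sqrt\lambda$. They contribute at most $\sqrt H(R+\Xi/\sqrt\lambda)$ to the expected supremum on the right. Since $V^{-1}\preceq I/\lambda$, the vector $g/\sqrt\lambda$ has the law of $V^{-1/2}g$ plus an independent centered Gaussian. By Jensen's inequality, the vectors $V^{-1/2}e(h)$ therefore contribute at most $\sqrt k\,\Xi/\sqrt\lambda$. Using $k\ge10^4H$,

$$\mathbb E\,\delta\le R/25+5\,\Xi/\sqrt\lambda .$$

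In each repetition, $\delta$ is at most twice this bound with probability at least $1/2$.

Let $h,h'$ be the pair found in such a repetition, ordered so that $N(r(h))\ge N(r(h'))$. For every $h''\in\mathcal C$, maximality of the pair gives

$$N(r(h''))\le N(r(h))+N(r(h)-r(h'))\le3N(r(h)).$$

Hence $\sqrt{2/\pi}\,\|V^{-1/2}r(h)\|\ge(\sqrt{2/\pi}\,R-\delta)/3-\delta$, and so

$$\|V^{-1/2}r(h)\|\ge R/3-2\delta\ge R/6-20\,\Xi/\sqrt\lambda .$$

All repetitions fail with probability at most $1/(mT)$. □

Let $\mathcal S$ be the event that the conclusion of Lemma 9 holds in all $T$ rounds. Then $\Pr[\mathcal S]\ge1-1/m$. On this event, the chosen snapshots control the entire class.

**Lemma 10.** *On $\mathcal S$, the matrix chosen in step 2 satisfies $\sup_h\|V^{-1/2}r(h)\|\le138\sqrt{H\Gamma}$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $S_j=V_j-\lambda I$. The measure $\nu_j$ has mass at most one, and every $r(h)$ is within $\Xi$ of the column space of $Z_t$. Thus $\sum_{i>H}\mu_i\le\Xi^2$, and

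$$\sum_i\frac{\mu_i}{\lambda+\mu_i}\le\min\{n,H\Gamma\}=:n_0 .$$

Put $V_j'=\lambda I+(1-\gamma)S_j$. Using $\ln(1-x)\ge-2x$ on $[0,\frac12]$,

$$\ln\det V_j'\ge\ln\det V_j-2\gamma n_0 .$$

Let $b_j=\|V_j^{-1/2}r(h_j)\|^2$. Since $V_{j+1}=V_j'+\gamma\,r(h_j)r(h_j)^\top$ and $V_j'\preceq V_j$,

$$\ln\det V_{j+1}\ge\ln\det V_j-2\gamma n_0+\ln(1+\gamma b_j).$$

Also $\|r(h)\|^2\le\sigma^2m\le\lambda m$. The total increase of the log-determinant over the $T$ rounds is therefore at most $n\ln(1+m)\le\gamma T$. It follows that

$$\min_j\ln(1+\gamma b_j)\le\gamma(2n_0+1)\le\tfrac32 .$$

As $e^x-1\le3x$ on $[0,\frac32]$, we obtain $\min_jb_j\le9H\Gamma$. Apply Lemma 9 at the minimizing index and use $\Xi^2/\lambda\le H\Gamma$. □

We are now ready to bound the error of the final forecast.

**Lemma 11.** *Given the memory,*

$$\mathbb E\|\hat f_t-f_t\|_\infty\le C\sigma\sqrt H+C\sqrt{H\lambda\min\{1,\Lambda_t\}} .$$

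*Proof.* We compare $\hat v$ with $w=Z_t\Sigma_t^{-1}z_t$, which does not depend on the data. It satisfies

$$\|w\|^2\le\Lambda_t,\qquad\|Z_t^\top w-z_t\|=\sigma^2\|\Sigma_t^{-1}z_t\|\le\sigma\sqrt{\Lambda_t}.$$

We have

$$\langle w,r(h)\rangle-f_t(h)=\langle w,e(h)\rangle+\langle Z_t^\top w-z_t,G(h)\rangle.$$

By Lemma 6 and $\|G(h)\|^2\le H\le d$, the quantity $\alpha=\|\langle w,r\rangle-f_t\|_\infty$ satisfies

$$\mathbb E\,\alpha^2\le C\sigma^2d\Lambda_t\le C\lambda\Lambda_t.$$

By Lemma 8, the examples used to construct $\nu$ are disjoint from those used in $Y_t$. Hence $\xi^2=\int(Y_t-f_t)^2d\nu$ satisfies $\mathbb E\,\xi^2\le\sigma^2$. No factor of $d$ appears in this term.

The function $\mathcal J$ is nonnegative and quadratic, with Hessian $2V$. Therefore

$$\|V^{1/2}(\hat v-w)\|^2=\mathcal J(w)-\mathcal J(\hat v)\le\lambda\Lambda_t+2\alpha^2+2\xi^2 .$$

Put $E_1=\|\langle\hat v,r\rangle-f_t\|_\infty$. On $\mathcal S$, Lemma 10 gives

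$$E_1\le\alpha+138\sqrt{H\Gamma}\,\sqrt{\lambda\Lambda_t+2\alpha^2+2\xi^2}.$$

By Cauchy–Schwarz and (7),

$$\mathbb E[E_1\mathbf 1_{\mathcal S}]\le C\sigma\sqrt H+C\sqrt{H\lambda\Lambda_t}. \tag{8}$$

It remains to account for step 4. Put $E_2=\|Y_t-f_t\|_\infty$. There are three cases.

- If $E_2\le\delta_0$ and the regression is accepted, the error is $E_1\le3\delta_0$.
- If $E_2\le\delta_0$ and it is rejected, then $E_1>\delta_0$, and the error is $E_2\le\delta_0$.
- If $E_2>\delta_0$, the error is at most $2\delta_0+E_2\le3E_2$.

In every case,

$$\|\hat f_t-f_t\|_\infty\le\min\{E_1,3\delta_0\}+3E_2\mathbf 1[E_2>\delta_0].$$

By Lemma 6 and Cauchy–Schwarz, the last term has expectation at most $C\sigma\sqrt d\,e^{-d/4}\le C\sigma$. The complement of $\mathcal S$ contributes at most $3\delta_0/m\le C\sigma$ to the first term. To finish, use (8) when $\Lambda_t\le1$, and use $\delta_0\le C\sqrt{H\lambda}$ when $\Lambda_t>1$. □

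### C.3 Proof of Theorem 2

**Risk.** By (6), the first $3W$ times contribute at most $3\Psi$. By Lemma 7, the bias contributes at most $90\Psi$. Since $\sigma\sqrt D\le3\Psi$, it suffices to bound the average of $\mathbb E\|\hat f_t-f_t\|_\infty$ by $C\sigma\sqrt D$.

Suppose $k<10^4H$. Then either $d<10^4H$ or $p+\ln Q\le CH$, and in both cases $D\ge cd$. The learner uses $\hat f_t=Y_t$, and Lemma 6 gives the required bound.

Suppose $k\ge10^4H$. Lemmas 8 and 11 and Jensen's inequality bound the average by

$$C\sigma\sqrt H+C\sqrt{H\lambda/d}\le C\sigma\sqrt{H(1+d/k)} .$$

Either $k=d$ or $k\ge c(H+p+\ln Q)$. In both cases $H(1+d/k)\le CD$.

**Budget.** When $k<10^4H$, the learner trains at most $m$ snapshots. Otherwise $d\ge10^4H$, so $m\ge Hd^2\ln(em)\ge10^8H^3$ and $T\le9Hm$. The number of two-snapshot maximizations is then at most

$$mT\lceil\log_2(mT)\rceil\le m^3.$$

If $k\le p$, each is a single permitted call. If $k>p$, then $k\le\frac18\log_2Q$, and we carry out each maximization by enumerating its selectors with $2^{k+1}\le2Q^{1/8}$ plain calls. Since $m^3\le Q^{3/4}$, the total number of snapshots is at most $2Q^{7/8}+3m\le Q$. □
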